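# Locating the Maximizer via Grid Search

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Grid search maximizes a simulated objective function by averaging $n$ replications at each of $m$ points. The largest average ceases to estimate the maximum once $m$ reaches a critical rate. We ask when the point attaining that average ceases to estimate the maximizer, assuming independent, additive, mean zero noise with the same law at every point. The two failures occur at the same rates if and only if the right tail of the noise is dominatedly varying. The second failure never occurs if and only if the sum of some fixed number of noise terms has a bounded mean excess function, and the least such number can be any positive integer. Between these extremes there can be two distinct critical rates. For a Weibull tail $\exp(-x^\beta)$, $0<\beta<1$, the maximum is lost when $\log m$ reaches order $n^\beta$, but the maximizer is lost only at order $n^{\beta/(1-\beta)}$. At the second rate, on an equidistributed grid, the selected point has a Gibbs limit law.

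2020 *Mathematics Subject Classification.* Primary 60G70, 60F10, 90C15; Secondary 60E15, 65C05.

*Key words and phrases.* simulation, grid search, mean excess function, dominated variation.

## 1. INTRODUCTION

A simulation study of a production system usually ends with a recommended setting of the decision parameters. If that setting is nearly optimal, an optimistic forecast of its performance does little harm, since a few fresh runs will correct it. It is therefore important to know whether a search can make the right recommendation even when its forecast is wrong.

Let $\alpha(\theta)=\mathrm EX(\theta)$ be the objective function on $\Lambda=[0,1]^d$, with maximum $\alpha^*$. Grid search computes an average $\overline X_n(\theta_i)$ of $n$ replications at each of the points $\theta_1,\dots,\theta_{m_n}$. It returns the largest average $M_n$, together with the point at which that average was observed.

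The first output is well understood. Devroye [Dev78] and Ensor and Glynn [EG97] found the critical growth rates of $m_n$ at which $M_n$ stops converging to $\alpha^*$. The rate is exponential in $n$ for noise with a finite moment generating function, and polynomial for stable noise. Chia and Glynn [CG13] obtained convergence rates and limit laws in the consistent regime. Mikosch and Yslas [MY20] developed extreme value theory for maxima of independent sums.

Our starting point is a remark about the second output, which [EG97] attributes to Devroye. For Gaussian noise of constant variance, the selected point remains consistent in the critical case, although $M_n$ does not. With one observation per point, such behavior is classically tied to stability of sample maxima in the sense of Gnedenko [Gne43]; see [RW79] and the survey [DK02]. With averaging, the noise law changes with $n$, and the following questions arise. For which noise laws does the maximizer survive the loss of the maximum? Does it have a critical rate of its own? For which laws is no grid too fine?

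We study these questions in the setting of Devroye's remark, namely additive noise whose law does not depend on $\theta$. Some such restriction is needed. With Gaussian noise of standard deviation $\sigma(\theta)$ and $\log m_n/n\to c$, the search in effect maximizes $\alpha+\sqrt{2c}\,\sigma$ [EG97, Theorem 2.1].

We answer the first and third questions by necessary and sufficient conditions, valid for all noise laws with mean zero. The second we answer for strong subexponential noise. The answer to the third question is governed by the regularity of the tail as well as by its size. Some noise with an everywhere finite moment generating function misleads the search on grids that heavy-tailed Weibull noise tolerates.

Section 2 gives a general criterion. Section 3 determines when the two outputs fail together, and identifies the second critical rate for heavy tails. Section 4 contains the main theorem, on the absence of a critical rate; it rests on a Bernstein-type inequality for the mean excess function of a sum. Section 5 shows that the number of replications appearing in that theorem can take any value.

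## 2. GRID SEARCH WITH ADDITIVE NOISE

The following assumptions are used throughout.

A1. The function $\alpha$ is continuous and non-constant on $\Lambda$. Moreover, $X(\theta)$ has the law of $\alpha(\theta)+Z$, where $Z$ is non-degenerate, has mean zero, and has a law that does not depend on $\theta$.

A2. The points $\theta_1,\theta_2,\dots$ are distinct and deterministic, and for each non-empty open $B\subseteq\Lambda$,
$$\liminf_{m\to\infty}\frac1m\sum_{i=1}^m I(\theta_i\in B)>0 .$$

Let $S_n=Z_1+\dots+Z_n$ be a sum of i.i.d. copies of $Z$, and put $\overline F_n(x)=\mathrm P(S_n>x)$ and $\overline F=\overline F_1$. All replications are independent, so that
$$\overline X_n(\theta_i)=\alpha(\theta_i)+S_{n,i}/n,$$
where the $S_{n,i}$ are i.i.d. copies of $S_n$. Let $\hat\theta_{n,m}$ maximize $\overline X_n$ over $\theta_1,\dots,\theta_m$, with ties broken in any manner. Its regret is
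$$R_{n,m}=\alpha^*-\alpha(\hat\theta_{n,m}),$$
which is at most $D=\alpha^*-\min_\Lambda\alpha$. If $J\subseteq\{1,\dots,m\}$ is non-empty and $\alpha(\theta_i)\ge\alpha^*-\epsilon$ for $i\in J$, the definition of $\hat\theta_{n,m}$ gives
$$R_{n,m}\le\epsilon+\frac1n\Big(\max_{i\le m}S_{n,i}-\max_{i\in J}S_{n,i}\Big).\tag{2.1}$$

A *rate* is a sequence of positive integers $m_n\to\infty$. We call it *value consistent* if $M_n\Rightarrow\alpha^*$, and *location consistent* if $R_{n,m_n}\Rightarrow0$, where $\Rightarrow$ denotes weak convergence. By compactness, location consistency means that the distance from $\hat\theta_{n,m_n}$ to the set of maximizers tends to zero in probability.

The next proposition is the triangular array form of the classical stability criterion mentioned in Section 1.

PROPOSITION 2.1. *Assume A1–A2.*

i.) *The following are equivalent.*

(a) *The rate $m_n$ is location consistent.*

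(b) *There exist constants $b_n$ such that, for each $\epsilon>0$,*
$$m_n\overline F_n(b_n+\epsilon n)\to0\quad\text{and}\quad m_n\overline F_n(b_n-\epsilon n)\to\infty.\tag{2.2}$$

(c) *There do not exist $\epsilon,c,C\in(0,\infty)$ and constants $x_n$ such that, for infinitely many $n$,*
$$c\le m_n\overline F_n(x_n+\epsilon n)\le m_n\overline F_n(x_n)\le C.\tag{2.3}$$

ii.) *The rate is value consistent if and only if $m_n\overline F_n(\epsilon n)\to0$ for each $\epsilon>0$, that is, if and only if (2.2) holds with $b_n=0$.*

In particular, value consistency implies location consistency.

PROOF. If (b) holds, then A2 shows that for each non-empty open $B$,
$$\max_{i\le m_n:\ \theta_i\in B}(S_{n,i}-b_n)/n\Rightarrow0.\tag{2.4}$$
Taking $B=\Lambda$ and $B=\{\alpha>\alpha^*-\epsilon\}$ and using (2.1), we obtain (a).

Suppose that (2.3) holds infinitely often, and put $\eta=\min(\epsilon,D)$. The set $B=\{\eta/2<\alpha^*-\alpha<\eta\}$ is open and non-empty. A point $\theta_i\in B$ is selected whenever $S_{n,i}>x_n+\epsilon n$ and all the other sums are at most $x_n$. For large $n$ satisfying (2.3), this has probability at least $(c/m_n)(1-C/m_n)^{m_n-1}$. Summing over $\theta_i\in B$ shows that $\mathrm P(R_{n,m_n}>\eta/2)$ does not tend to zero. Thus (a) implies (c).

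Now assume (c), and let $b_n=\inf\{x:\overline F_n(x)\le1/m_n\}$. Then $m_n\overline F_n(b_n)\le1<m_n\overline F_n(x)$ for $x<b_n$. If the first limit in (2.2) failed, (2.3) would hold with $x_n=b_n$. If the second failed, (2.3) would hold with $x_n=b_n-\epsilon n$ and with $\epsilon/2$ in place of $\epsilon$. This proves (b).

For ii.), the law of large numbers gives $m_n\overline F_n(-\epsilon n)\to\infty$. The stated condition is therefore (2.2) with $b_n=0$, and (2.4) then yields $M_n\Rightarrow\alpha^*$. Conversely, if $l$ grid points satisfy $\alpha>\alpha^*-\epsilon/2$, then
$$\mathrm P(M_n\le\alpha^*+\epsilon/2)\le(1-\overline F_n(\epsilon n))^l.$$
By A2, the right side can tend to one only if $m_n\overline F_n(\epsilon n)\to0$. □

## 3. GRID SEARCH WITH HEAVY-TAILED NOISE

We first identify the noise laws for which Devroye's remark has no counterpart. The tail $\overline F$ is *dominatedly varying* if there is a constant $C$ such that $\overline F(x)\le C\,\overline F(2x)$ for all $x\ge0$.

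THEOREM 3.1. *Assume A1–A2. The location consistent rates coincide with the value consistent rates if and only if $\overline F$ is dominatedly varying.*

For the stable noise of [EG97], with constant scale, the maximum and the maximizer are therefore lost together. For every tail that is not dominatedly varying, some rate loses the maximum and keeps the maximizer.

We shall use an elementary lower bound. Applying the Bonferroni inequality to the events $\{Z_j>x,\ S_n-Z_j\ge-\delta n\}$, $1\le j\le n$, gives
$$\overline F_n(x-\delta n)\ge n\overline F(x)\big[\mathrm P(S_{n-1}\ge-\delta n)-n\overline F(x)\big].\tag{3.1}$$

PROOF OF THEOREM 3.1. Let $\overline F$ be dominatedly varying. Tang and Yan [TY02] proved that for each $\delta>0$ there are $c_\delta,C_\delta\in(0,\infty)$ such that
$$c_\delta\, n\overline F(x)\le\overline F_n(x)\le C_\delta\, n\overline F(x)\qquad(n\ge1,\ x\ge\delta n).$$
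Suppose (2.2) holds. Whenever $b_n\ge2\delta n$, we have $b_n+\delta n\le3(b_n-\delta n)$, so $\overline F_n(b_n+\delta n)/\overline F_n(b_n-\delta n)$ is bounded below by a positive constant. By (2.2), this can occur only finitely often. Hence $\limsup b_n/n\le0$, and the rate is value consistent by Proposition 2.1.

For the converse, suppose that the two classes of rates coincide. The conditions of Proposition 2.1 are unaffected by rescaling $Z$. We may therefore assume $\overline F(1)>0$, so that $\overline F_n(n)>0$. Put $\eta_n=\mathrm E|S_n|/n$, which tends to zero. We claim that
$$\liminf_{n\to\infty}\overline F_n(7n)/\overline F_n(n)>0.\tag{3.2}$$

If not, there are an infinite set $\mathcal N$ and integers $k_n\to\infty$ such that $\overline F_n(7n)\le k_n^{-2k_n}\overline F_n(n)$ for $n\in\mathcal N$. Divide $[n,7n]$ into $k_n$ equal intervals. Across at least one of them, $\overline F_n$ drops by a factor of $k_n^2$ or more. The left endpoint $b_n$ of the first such interval satisfies
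$$\overline F_n(b_n)>0,\qquad\overline F_n(b_n+6n/k_n)\le k_n^{-2}\,\overline F_n(b_n).$$
Set $m_n=\lceil k_n/\overline F_n(b_n)\rceil$ for $n\in\mathcal N$. For the remaining $n$, set $b_n=0$ and $m_n=\lceil\eta_n^{-1/2}\rceil$. Then (2.2) holds, by construction on $\mathcal N$ and by Markov's inequality elsewhere. But $m_n\overline F_n(n)\ge k_n$ on $\mathcal N$, so this rate is not value consistent. This contradiction proves (3.2).

Let $\tau$ be the first $j$ with $S_j>2n$. Since $\mathrm P(|S_j|>n)\le\eta_n$ for $j\le n$, conditioning on $\tau$ gives
$$\overline F_n(n)\ge(1-\eta_n)\mathrm P(\tau\le n).$$
If $S_n>7n$ and no summand exceeds $4n$, then $\tau\le n$, $S_\tau\le6n$, and $S_n-S_\tau>n$. Consequently,
$$\overline F_n(7n)\le n\overline F(4n)+\eta_n\mathrm P(\tau\le n)=n\overline F(4n)+o(\overline F_n(n)).$$
By (3.2), $\overline F_n(n)=O(n\overline F(4n))$. In particular, $\overline F$ is everywhere positive. Since $n\overline F(2n)\to0$, (3.1) also gives $\overline F_n(n)\ge(1-o(1))\,n\overline F(2n)$. Thus $\overline F(2n)=O(\overline F(4n))$. Applying this twice, with $n=\lfloor x/2\rfloor$, yields $\overline F(x)=O(\overline F(2x))$ as $x\to\infty$. □

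We next locate both thresholds for the usual heavy-tailed laws.

A3. The noise is *strong subexponential*: $\overline F$ is everywhere positive and
$$\int_0^x\overline F(x-y)\overline F(y)\,dy\sim2\,\mathrm EZ^+\,\overline F(x)\quad\text{as }x\to\infty.$$

This class was introduced in [Klu88]. It includes regularly varying tails with finite mean, lognormal tails, and Weibull tails of shape less than one. Its members satisfy $\overline F(x+y)\sim\overline F(x)$ for each fixed $y$, and the class is closed under tail equivalence, hence under translation.

Write $U(t)=\inf\{x:\overline F(x)\le1/t\}$, and let $N_n=nm_n$ be the total number of replications.

THEOREM 3.2. *Assume A1–A3. Then,*

i.) *the rate is value consistent if and only if $U(tN_n)/n\to0$ for each $t>0$;*

ii.) *the rate is location consistent if and only if $(U(tN_n)-U(N_n))/n\to0$ for each $t>0$.*

Both conditions concern the largest single noise term in the whole experiment. The maximum is lost when the *size* of that term reaches order $n$. The maximizer is lost when its *fluctuations* reach order $n$.

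PROOF. We use a theorem of Korshunov [Kor02], in the form given in [DFK10, Theorem 3]. For a random walk whose increments are strong subexponential with tail $\overline G$ and mean $-\delta<0$, the probability of exceeding $x$ within $n$ steps is asymptotic to $\delta^{-1}\int_x^{x+n\delta}\overline G(y)\,dy$ as $x\to\infty$, uniformly in $n\ge1$. Following the proof of [DFK10, Theorem 5], we apply this to the increments $Z_j-\delta$. It gives $\overline F_n(x+\delta n)\le(1+o(1))\,n\overline F(x)$ as $x\to\infty$, uniformly in $n$.

If $N_n\overline F(x_n)$ is bounded, then $x_n\to\infty$ and $n\overline F(x_n)\to0$. Combining the last bound with (3.1), we get, for each $\delta>0$,
$$m_n\overline F_n(x_n+\delta n)-o(1)\le N_n\overline F(x_n)\le m_n\overline F_n(x_n-\delta n)+o(1).\tag{3.3}$$
Since $\overline F(U(s))\le1/s<\overline F(U(s)-1)$, we have $s\overline F(U(s))\to1$ as $s\to\infty$. Taking $x_n=U(tN_n)$ in (3.3) yields
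$$\limsup_{n\to\infty} m_n\overline F_n(U(tN_n)+\delta n)\le\frac1t\le\liminf_{n\to\infty} m_n\overline F_n(U(tN_n)-\delta n).\tag{3.4}$$

If (2.2) holds, then (3.4) forces $|U(tN_n)-b_n|\le2\delta n$ for large $n$. Conversely, if $U(tN_n)-b_n=o(n)$ for each $t$, then (2.2) follows from (3.4) on letting $t\to\infty$ and $t\downarrow0$. Thus (2.2) holds for a given sequence $b_n$ exactly when $U(tN_n)-b_n=o(n)$ for all $t>0$. Both assertions now follow from Proposition 2.1. □

To describe the selected point at and beyond its critical rate, we add an assumption.

A4. There exist $a_N>0$ and $u_N$ such that $N\overline F(u_N+a_Ny)\to e^{-y}$ as $N\to\infty$, for each real $y$. Also, the empirical distribution of $\theta_1,\dots,\theta_m$ converges weakly to a probability measure $\mu$.

THEOREM 3.3. *Assume A1–A4. The rate is location consistent if and only if $n/a_{N_n}\to\infty$. Furthermore,*

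i.) *if $n/a_{N_n}\to0$, the law of $\hat\theta_{n,m_n}$ converges weakly to $\mu$;*

ii.) *if $n/a_{N_n}\to\lambda\in(0,\infty)$, the law of $\hat\theta_{n,m_n}$ converges weakly to*
$$\frac{e^{\lambda\alpha(\theta)}\mu(d\theta)}{\int_\Lambda e^{\lambda\alpha}\,d\mu}.$$

For example, let $\overline F(x)\sim\exp(-x^\beta)$ with $0<\beta<1$. Then $U(N)\sim(\log N)^{1/\beta}$, and one may take $a_N=\beta^{-1}(\log N)^{1/\beta-1}$. Hence
$$\text{value consistency}\iff\log m_n=o(n^{\beta}),$$
$$\text{location consistency}\iff\log m_n=o(n^{\beta/(1-\beta)}).$$
If $\log m_n\sim c\,n^{\beta/(1-\beta)}$, part ii.) applies with $\lambda=\beta c^{1-1/\beta}$. In particular, Devroye's remark about $\log m_n\sim cn$ holds for Weibull noise precisely when $\beta>1/2$.

The Gumbel limit (3.5) below is of the type in [MY20, Theorem 4.9]. The passage from Gumbel errors to an exponential choice law is familiar from the logit model [McF74].

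PROOF OF THEOREM 3.3. By A4, $(U(tN)-U(N))/a_N\to\log t$. The first assertion thus follows from Theorem 3.2.

Suppose that $n/a_{N_n}\to\lambda\in[0,\infty)$, and abbreviate $a=a_{N_n}$ and $u=u_{N_n}$. Given $\eta>0$, choose $\delta>0$ so that $\delta n\le\eta a$ for large $n$. Apply (3.3) with $x_n=u+a(y\pm\eta)$ and let $\eta\downarrow0$. This gives
$$m_n\overline F_n(u+ay)\to e^{-y},\tag{3.5}$$
locally uniformly in $y$ by monotonicity. Put $\xi_{n,i}=(n\overline X_n(\theta_i)-u)/a$. For continuous $f$ on $\Lambda$,
$$\sum_{i=1}^{m_n}f(\theta_i)\mathrm P(\xi_{n,i}>y)=\sum_{i=1}^{m_n}f(\theta_i)\overline F_n\big(u+ay-n\alpha(\theta_i)\big)\to e^{-y}\int_\Lambda fe^{\lambda\alpha}\,d\mu .$$
Also, $\max_i\mathrm P(\xi_{n,i}>y)\to0$.

By the Poisson limit theorem for null arrays [Kal02, Chapter 16], the independent points $(\theta_i,\xi_{n,i})$ converge on $\Lambda\times(-\infty,\infty]$ to a Poisson process with intensity $e^{\lambda\alpha(\theta)}\mu(d\theta)\,e^{-y}dy$. This process almost surely has a unique highest point, so $\hat\theta_{n,m_n}$ converges weakly to the first coordinate of that point. Because the intensity is a product measure, this coordinate has law proportional to $e^{\lambda\alpha}\mu$. □

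## 4. GRID SEARCH WITH LIGHT-TAILED NOISE

We begin with the exact reach of exponential moment assumptions. They carry Devroye's remark through the whole critical regime of [EG97], and no further.

PROPOSITION 4.1. *Assume A1–A2.*

i.) *If $\mathrm Ee^{\gamma Z}<\infty$ for some $\gamma>0$, every rate with $\log m_n=O(n)$ is location consistent.*

ii.) *For every rate with $\limsup\log m_n/n=\infty$, there is a symmetric noise law, with an everywhere finite moment generating function, for which that rate is not location consistent.*

PROOF. For i.), let $s\le\infty$ be the right endpoint of the support of $Z$, and put $\psi^*(x)=\sup_{\gamma\ge0}(\gamma x-\log\mathrm Ee^{\gamma Z})$. This function is finite and strictly increasing on $[0,s)$, and tends to infinity with $x$. By Cramér's theorem [DZ98, Section 2.2], $\overline F_n(nx)\le e^{-n\psi^*(x)}$ for $x\ge0$, and $n^{-1}\log\overline F_n(nx)\to-\psi^*(x)$ for $0<x<s$.

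Suppose (2.3) holds along a subsequence. Its upper bound and the law of large numbers give $\liminf x_n/n\ge0$. Its lower bound and $\log m_n=O(n)$ show that $x_n/n$ is bounded above and that $x_n/n+\epsilon<s$. Pass to a further subsequence on which $x_n/n\to x$. Then, for large $n$,
$$\frac cC\le\frac{\overline F_n(n(x+2\epsilon/3))}{\overline F_n(n(x+\epsilon/3))}.$$
The right side tends to zero, which is a contradiction.

For ii.), set $z_0=0$ and $p_0=1/4$. Recursively choose $n_j\ge2/p_{j-1}$ such that $\log m_{n_j}\ge jn_j(z_{j-1}+3)$, and put
$$z_j=n_j(z_{j-1}+3),\qquad p_j=1/(n_jm_{n_j}).$$
Then $p_j\le p_{j-1}/2$ and $p_j\le e^{-jz_j}$. Give $Z$ mass $p_j$ at each of $z_j$ and $-z_j$, for $j\ge1$, and put the remaining mass at zero. Its moment generating function is finite everywhere.

For $n=n_j$ and $x_n=nz_{j-1}$, we have $m_n\overline F_n(x_n)\le nm_n\mathrm P(Z\ge z_j)\le2$. On the other hand, (3.1) with $x=x_n+2n$ and $\delta=1$ gives $m_n\overline F_n(x_n+n)\ge1-o(1)$. So (2.3) holds. □

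To decide when every rate is safe, we need the *mean excess function*
$$r_Y(x)=\mathrm E[Y-x\mid Y>x]$$
of an integrable random variable $Y$. It is taken to be zero when $\mathrm P(Y>x)=0$. Write $r_n=r_{S_n}$, and define
$$\kappa=\inf\Big\{k\ge1:\ \sup_{x\ge0}r_k(x)<\infty\Big\},\qquad\inf\emptyset=\infty .$$

THEOREM 4.1. *Assume A1–A2. Every rate is location consistent if and only if $\kappa<\infty$. More precisely,*

i.) *for each fixed $n<\kappa$,*
$$\limsup_{m\to\infty}\ \min_{i\le m}\ m\,\mathrm P(\hat\theta_{n,m}=\theta_i)\ge e^{-1};$$

ii.) *if $\kappa<\infty$, then $\mathrm ER_{n,m}\to0$ as $\min(n,m)\to\infty$;*

iii.) *if $\kappa<\infty$ and $\mathrm EZ^2<\infty$, there is a constant $C$, depending only on the law of $Z$, with the following property. Whenever $n\ge\kappa$, $\epsilon\ge0$, and $l\ge1$ of the first $m$ grid points satisfy $\alpha(\theta_i)\ge\alpha^*-\epsilon$,*
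$$\mathrm ER_{n,m}\le\epsilon+C\Big(1+\log\frac ml\Big)\Big(\frac1n+\frac1{\sqrt{n\log(2l)}}\Big).$$

Thus $\kappa$ is the exact number of replications at which averaging becomes safe. With fewer, there are arbitrarily fine grids on which even the worst point receives asymptotically at least a fraction $1/e$ of its probability under blind guessing, however steep $\alpha$ may be. With $\kappa$ or more, and finite variance, the bound in iii.) only improves as the grid is refined with the proportion of good points held fixed.

We have $\kappa=1$ if $Z$ is bounded above or if $\overline F$ is log-concave. The laws constructed in Proposition 4.1 ii.) have $\kappa=\infty$.

Adding noise can help. Suppose $\mathrm Ee^{\gamma Z}<\infty$ for some $\gamma>0$, and let $\mathcal E$ be an independent unit exponential variable. Then
$$e^{\gamma x}\,\mathrm P(Z+\mathcal E/\gamma>x)=\mathrm E\min(e^{\gamma x},e^{\gamma Z})$$
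stays between two positive constants for $x\ge0$. So the noise $Z+(\mathcal E-1)/\gamma$ has $\kappa=1$, even when $Z$ has $\kappa=\infty$.

The main step in the proof is to control $r_n(x)$ uniformly in both $n$ and $x$, including levels far beyond the range of Cramér's theorem.

LEMMA 4.1. *Let $Y_1,\dots,Y_k$ be independent with mean zero, and suppose $r_{Y_i}(x)\le A$ for all $i$ and all $x\ge0$. Put $S=Y_1+\dots+Y_k$. For $b\in(0,\infty)$, let*
$$v=\sum_{i=1}^k\mathrm E[Y_i^2;\,Y_i>-b],\qquad w=\sum_{i=1}^k\mathrm E[|Y_i|;\,Y_i\le-b].$$
*Then $v<\infty$, and for $x\ge0$,*
$$(r_S(x)-2A)(x+r_S(x))\le v+w\,r_S(x).\tag{4.1}$$
*In particular, if the variances are finite,*
$$r_S(x)\le2A+\frac{\operatorname{Var}S}{x}\qquad(x>0).\tag{4.2}$$

Inequality (4.2) is a local form of Bernstein's inequality, in that it bounds the relative decay of the tail at each level. The closest results known to us are the local tail bounds of Devroye and Lugosi [DL08], developed further for weighted sums of signs by Keller and Klein [KK19]. Those concern variables on a finite alphabet, and [DL08] treats functions more general than sums. Here the summands may be unbounded and have different laws. The coefficient of $\operatorname{Var}S/x$ cannot be reduced, as one sees by splitting a Gaussian variable into many small pieces. The proof conditions on all summands but one, as in Stein's method.

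PROOF OF LEMMA 4.1. Fix $Y=Y_i$, and let $v_i$ and $w_i$ be its contributions to $v$ and $w$. Define
$$G(z)=\mathrm P(Y>z),\qquad W(z)=\mathrm E(Y-z)^+,$$
$$T(z)=\mathrm E[Y;\,Y>z],\qquad V(z)=\mathrm E[Y(Y-z)^+].$$
We show that for every real $z$,
$$V(z)\le2A\,T(z)+v_iG(z)+w_iW(z).\tag{4.3}$$

First let $z\ge0$. By hypothesis, $W\le AG$ on $[0,\infty)$, so
$$\mathrm E\big[((Y-z)^+)^2\big]=2\int_z^\infty W(y)\,dy\le2A\int_z^\infty G(y)\,dy=2AW(z).$$
In particular, $\mathrm E(Y^+)^2\le2A\,\mathrm EY^+$, and so $v_i<\infty$. Since $T(z)=zG(z)+W(z)$,
$$V(z)=zW(z)+\mathrm E\big[((Y-z)^+)^2\big]\le AzG(z)+2AW(z)\le2A\,T(z).$$

Now let $z<0$, and put $H=1-G(z)$. We bound $G(z)V(z)$ and $HV(z)$ separately. Because $\mathrm EY=0$,
$$V(z)=\mathrm E[Y\max(Y,z)]\le v_i+|z|w_i .$$
Jensen's inequality gives $|z|\le W(z)$, and hence
$$G(z)V(z)\le v_iG(z)+w_iW(z).\tag{4.4}$$
We also have
$$V(z)\le\mathrm E[Y^+(Y^++|z|)]\le(2A+|z|)\,\mathrm EY^+ .$$
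Put $q=G(0)$, and note that $T(z)=\mathrm E[|Y|;\,Y\le z]\ge|z|H$. As $\mathrm EY^+\le Aq$, it follows that $H|z|\,\mathrm EY^+\le AqT(z)$. If $H>0$, then
$$\frac{T(z)}H=\mathrm E[\,|Y|\mid Y\le z]\ge\mathrm E[\,|Y|\mid Y\le0]=\frac{\mathrm EY^+}{1-q}.$$
So in all cases $H\,\mathrm EY^+\le(1-q)T(z)$. Therefore,
$$HV(z)\le\big(2A(1-q)+Aq\big)T(z)\le2A\,T(z).$$
Adding (4.4) proves (4.3).

Substitute $z=x-(S-Y_i)$, which is independent of $Y_i$, and take expectations. This is legitimate because
$$|Y_i|(S-x)^+\le(Y_i^+)^2+|Y_i|\,|S-Y_i-x|,$$
and the right side is integrable. Summing over $i$, we obtain
$$\mathrm E[S(S-x)^+]\le2A\,\mathrm E[S;\,S>x]+v\,\mathrm P(S>x)+w\,\mathrm E(S-x)^+ .$$
If $\mathrm P(S>x)=0$, then (4.1) is trivial. Otherwise, divide by $\mathrm P(S>x)$ and write $r=r_S(x)$. The right side becomes $2A(x+r)+v+wr$. The left side becomes
$$xr+\mathrm E[(S-x)^2\mid S>x]\ge r(x+r).$$
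This proves (4.1). Letting $b\to\infty$ gives (4.2). □

PROOF OF THEOREM 4.1. Write $W_n(x)=\mathrm E(S_n-x)^+=r_n(x)\overline F_n(x)$.

For i.), fix $n<\kappa$. For each $j\ge2$ there is an $x_j\ge0$ such that
$$\overline F_n(x_j+j)>(1-1/j)\,\overline F_n(x_j).$$
Indeed, if the reverse inequality held for all $x\ge0$, summing a geometric series would give $r_n\le j^2$ on $[0,\infty)$. The numbers $p_j=\overline F_n(x_j)$ satisfy $0<p_j\le2\overline F_n(j)\to0$.

Take $m=\lceil1/p_j\rceil$ with $j\ge nD$. Any given point $\theta_i$, $i\le m$, is selected if $S_{n,i}>x_j+j$ and all the other sums are at most $x_j$. Thus
$$m\,\mathrm P(\hat\theta_{n,m}=\theta_i)\ge(1-1/j)(1-p_j)^{m-1}\to e^{-1},$$
which proves i.).

If $\kappa=\infty$, we can therefore choose $m_n\ge n$ so that each grid point is selected with probability at least $1/(3m_n)$. Applying A2 to $\{\alpha<\alpha^*-D/2\}$ shows that this rate is not location consistent. It remains to prove ii.) and iii.), since ii.) gives the other half of the equivalence.

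We first check that if $r_k\le A$ on $[0,\infty)$, then $r_{k+1}$ is also bounded there. For $x\ge0$, split $W_{k+1}(x)=\mathrm EW_k(x-Z)$ according to whether $Z\le x$. This gives
$$W_{k+1}(x)\le A\overline F_{k+1}(x)+W_k(0)\overline F(x)+W_1(x).$$
By Jensen's inequality, $W_1(x)\le W_k(x)\le A\overline F_k(x)$. Also, $\overline F_{j+1}(x)\ge\mathrm P(Z\ge0)\overline F_j(x)$ for all $j$. So $W_{k+1}$ is at most a constant multiple of $\overline F_{k+1}$ on $[0,\infty)$, as required.

Now let $\kappa<\infty$, and let $A$ bound $r_k$ on $[0,\infty)$ for all $\kappa\le k<2\kappa$. For $n\ge\kappa$, write $S_n$ as a sum of independent blocks with lengths in this range, and apply Lemma 4.1. There are at most $n$ blocks, and only finitely many block laws. Given $\epsilon>0$, we can therefore choose $b$, independently of $n$, so that $w\le\epsilon n/2$ and $v=O(n)$. For $x\ge\epsilon n$, (4.1) then gives $r_n(x)\le2A+v/x+r_n(x)/2$. Hence
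$$\sup_{n\ge\kappa}\ \sup_{x\ge\epsilon n}r_n(x)<\infty.\tag{4.5}$$

Next we convert mean excess bounds into regret bounds. Fix $x_0>0$, and put $\bar r=\sup_{x\ge x_0}r_n(x)$ and $L_j=\max_{i\le j}S_{n,i}$. Then
$$\mathrm E(L_{j+1}\vee x_0)-\mathrm E(L_j\vee x_0)=\mathrm EW_n(L_j\vee x_0)\le\bar r\,\mathrm P(S_{n,j+1}>L_j)\le\frac{\bar r}{j+1}.$$
Summing over $l\le j<m$ gives
$$\mathrm EL_m-\mathrm EL_l\le\bar r\log(m/l)+\mathrm E(x_0-L_l)^+.$$
The last term is at most $\mathrm E(x_0-S_n)^+\,\mathrm P(S_n<x_0)^{l-1}$. With $l$ as in iii.), (2.1) now yields
$$\mathrm ER_{n,m}\le\epsilon+\frac{\bar r}n\log\frac ml+\frac{x_0+\mathrm E|S_n|}n\,\mathrm P(S_n<x_0)^{l-1}.\tag{4.6}$$

For ii.), fix $\epsilon>0$ and take $x_0=\epsilon n$. Then $\bar r$ is bounded by (4.5), the ratio $m/l$ is bounded for large $m$ by A2, and $\mathrm E|S_n|/n\to0$. The upper limit of $\mathrm ER_{n,m}$ is thus at most $2\epsilon$, which proves ii.).

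For iii.), the central limit theorem and $\mathrm P(Z>0)>0$ provide $c\in(0,1)$ such that $\mathrm P(S_j\ge c\sqrt j)\ge c$ for all $j\ge1$. Set
$$k=\min\Big(n,\ 1+\Big\lfloor\frac{\log l}{2\log(1/c)}\Big\rfloor\Big),\qquad x_0=c\sqrt{nk/2}.$$
Splitting $S_n$ into $k$ blocks of length at least $n/(2k)$ shows that $\mathrm P(S_n\ge x_0)\ge c^k\ge c/\sqrt l$. In the next two estimates, the implied constants depend only on the law of $Z$. By (4.2),
$$\bar r\le2A+\frac{n\,\mathrm EZ^2}{x_0}=O\Big(1+\sqrt{n/\log(2l)}\Big).$$
Moreover,
$$(x_0+\mathrm E|S_n|)\,\mathrm P(S_n<x_0)^{l-1}=O\Big(\sqrt{n\log(2l)}\;e^{-c\sqrt l}\Big)=O\Big(\sqrt{n/\log(2l)}\Big).$$
Substitution in (4.6) proves iii.). □

## 5. GRID SEARCH WITH CONDITIONED GAUSSIAN NOISE

One might expect that $\kappa$ is always $1$ or $\infty$, so that Theorem 4.1 could be stated in terms of the mean excess of a single observation. In fact, no fixed number of observations suffices, even for noise whose density is bounded by a multiple of the Gaussian density.

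THEOREM 5.1. *For each integer $k\ge1$, there is a noise law with $\kappa=k$, obtained by conditioning a standard Gaussian variable on a symmetric set. For this law, under A1–A2 and for fixed $n$,*
$$R_{n,m}\Rightarrow0\ \text{ as }m\to\infty\quad\text{if and only if}\quad n\ge k .$$

Thus, for $k\ge2$, using $k-1$ replications per point fails for every objective function satisfying A1, while using $k$ succeeds for every one. The construction removes long intervals from the support of the noise. Sums of $k-1$ terms inherit these gaps, and sums of $k$ terms fill them.

PROOF. It suffices to find a law for which $r_n$ is unbounded on $[0,\infty)$ when $n<k$, while for $n\ge k$ and each $\epsilon>0$,
$$\overline F_n(x+\epsilon)/\overline F_n(x)\to0\quad\text{as }x\to\infty.\tag{5.1}$$
Indeed, (5.1) implies that $r_n$ is bounded on $[0,\infty)$, so that $\kappa=k$. If $b_m$ is chosen with $\overline F_n(b_m)=1/m$, then (5.1) also gives $m\overline F_n(b_m+\epsilon)\to0$ and $m\overline F_n(b_m-\epsilon)\to\infty$. By A2 and (2.1), $R_{n,m}\Rightarrow0$. For $n<k$, this convergence is excluded by Theorem 4.1 i.) and A2.

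For $k=1$, take the Gaussian law itself. For $k\ge2$, put $g=k+1$. Let $K_j$ be the set of $x\ge0$ such that each of the last $j$ base-$g$ digits of $\lfloor x\rfloor$ is $0$ or $1$. These sets decrease with $j$. Define
$$K=\{x\ge0:\ x\in K_j\text{ for every }j\ge1\text{ with }g^{3j}\le x\}.$$
Then
$$K_j\cap[0,g^{3j+3})\subseteq K,\qquad K\cap[g^{3j},\infty)\subseteq K_j.\tag{5.2}$$
Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. standard Gaussian variables, and give $Z$ the law of $\zeta$ conditioned on $|\zeta|\in K$. Below, constants may depend on $n$ and $k$. Comparison of densities gives
$$\overline F_n(x)\le C\exp(-x^2/(2n))\qquad(x\ge0).\tag{5.3}$$

Suppose first that $n\ge k$. For large $x$, let $j$ be the least integer with $g^{3j}\ge x$, and put $L=g^j=O(x^{1/3})$. Write $\lfloor x\rfloor=QL+\rho$ with integers $Q\ge0$ and $0\le\rho<L$. Each digit of $\rho$ is at most $k\le n$. So $\rho=\rho_1+\dots+\rho_n$, where each $\rho_i<L$ has only the digits $0$ and $1$. Write also $Q=Q_1+\dots+Q_n$ with integers $Q_i$ satisfying $|Q_i-Q/n|<1$, and set
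$$y_i=Q_iL+\rho_i+(x-\lfloor x\rfloor)/n .$$
Then $\sum_iy_i=x$ and $y_i=x/n+O(L)$. Since $n\ge2$, (5.2) shows that $(y_i,y_i+1/x)\subseteq K$ for large $x$.

On the product of these intervals, the coordinate sum $s=\sum_iz_i$ lies in $(x,x+n/x)$, and
$$\sum_iz_i^2=\frac{s^2}n+\sum_i\Big(z_i-\frac sn\Big)^2=\frac{x^2}n+O(x^{2/3}).$$
The product has volume $x^{-n}$. Hence
$$\overline F_n(x)\ge\exp\big(-x^2/(2n)-O(x^{2/3})\big).$$
Together with (5.3), this bounds the ratio in (5.1) by $\exp(-\epsilon x/n+O(x^{2/3}))$, which tends to zero.

Now suppose that $n<k$. Let $L=g^j\ge2k^2$, and put
$$t=2nL^3,\qquad x=t-L/(2k).$$
Modulo $L$, every element of $K_j$ lies in $[0,L/k+1)$. A sum of $n\le k-1$ such elements therefore lies, modulo $L$, in $[0,L-L/(2k))$. As $t$ is a multiple of $L$, such a sum cannot belong to $(x,t)$. By (5.2), the event $x<S_n<t$ forces $Z_i<L^3$ for some $i$.

If $\sum_i\zeta_i>x$ and some $\zeta_i<L^3$, then that $\zeta_i$ lies at least $L^3/2$ below the average of $\zeta_1,\dots,\zeta_n$. The deviations from the average are centered Gaussian variables of variance at most one, and they are independent of the sum. Thus
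$$\mathrm P(x<S_n<t)\le C\exp\Big(-\frac{x^2}{2n}-\frac{L^6}8\Big)=\exp\Big(-\frac{t^2}{2n}-\frac{L^6}8+O(L^4)\Big).$$
On the other hand, $(2L^3,2L^3+1)\subseteq K$ by (5.2). Requiring all $n$ summands to lie in this interval gives
$$\overline F_n(t)\ge\exp\big(-t^2/(2n)-O(L^3)\big).$$
It follows that $\overline F_n(t)/\overline F_n(x)\to1$ as $j\to\infty$. Hence
$$r_n(x)\ge(t-x)\,\overline F_n(t)/\overline F_n(x)\to\infty,$$
and $r_n$ is unbounded. □
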